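# Fed-Hinge: Fast Rates and Lower Bounds for Federated Zeroth-Order Optimization with Stable Objectives and Changing Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-objective online learning, the loss can change because the objectives move or because the preference over them moves. The guarantee for Fed-MOZOO, a federated two-point method, does not distinguish these causes. We show that they have different costs.

Consider convex $G$-Lipschitz objectives on a radius-$B$ ball in $\mathbb R^d$, exact vector-valued two-point feedback, and $T=KR$ rounds with $R$ synchronizations. Preferences are chosen obliviously and announced before each decision. When the total variation of the objectives, in Lipschitz seminorm, is at most $G\sqrt d$, our method Fed-Hinge has average static regret $\widetilde{\mathcal O}(BG(K+d)\sqrt d/T)$. This holds for any number $P$ of objectives and any preference sequence. Fed-MOZOO suffers $\Omega(BG/\sqrt T)$ even on two fixed linear objectives.

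We also prove that, with at least two clients, every algorithm has global-model regret $\widetilde\Omega(BG\sqrt{\min\{R,d,P\}}/R)$ on some instance whose objectives never change. Together with a known query bound, these results give the minimax global-model regret for such stable objectives,
$$\widetilde\Theta\Big(BG\min\Big\{1,\sqrt{\tfrac{K+d}{T}},\tfrac{(K+d)\sqrt d}{T}\Big\}\Big),$$
in two regimes: $K\ge d$ with $P\ge\min\{R,d\}$, and $K\le d$ with a bounded number of clients.

## 1 Introduction

A federated system often balances several criteria, and the balance can change much faster than the criteria. The energy use and latency of a configuration may be stable for months while the price of energy changes every hour. The scalarized loss is then highly non-stationary, although the functions behind it barely move.

Anonymous (2027) formulates federated online optimization with vector-valued function queries and a preference announced at the start of each round. That paper introduces Fed-MOZOO and bounds the regret of the clients' average model by $\mathcal O(BG(\sqrt{d/T}+d^{1/4}/\sqrt R+1/T))$. Both the method and its analysis scalarize first and then treat the resulting losses as arbitrary.

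Scalarizing first discards information. A vector-valued query reveals the loss at that point under every preference, including those announced later. This information is not easy to use. For nonsmooth objectives, an old gradient need not predict the gradient at a nearby point. Measuring a gradient takes $d$ rounds, during which the preference can change $d$ times. Each client also sees only its own objectives between synchronizations. We therefore ask: *when the objectives are stable, how much regret do changing preferences force?*

In the two regimes stated in the abstract, the answer changes at $T\approx d(K+d)$. Before this horizon, a retuned Fed-MOZOO is optimal up to logarithms, even for fixed objectives. After it, the optimal cumulative regret stops growing, up to logarithms.

Our contributions are as follows. All concern exact function values, oblivious sequences and a static comparator.

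- We construct **Fed-Hinge**, whose cumulative regret is $\mathcal O(B(K+d)(G\sqrt{d\log(eR)}+V))$, where $V$ is the variation of the objectives (Theorem 1). The bound needs no smoothness and depends on neither $P$ nor the movement of the preferences. The method uses messages of $dP$ scalars and exact means of log-concave densities.
- We prove a lower bound of $\widetilde\Omega(BG\sqrt{\min\{R,d,P\}}/R)$ on average global-model regret for two or more clients (Theorem 2). It holds for fixed objectives and messages of unlimited size.
- We show that the fast rate needs both the announced preference and the vector feedback (Proposition 1), and we determine the minimax rate in the two regimes (Corollary 1).

## 2 Related Work

### 2.1 Federated and Multi-Objective Online Optimization

Yang et al. (2023) study federated multi-objective optimization, and Jiang et al. (2023) study its centralized online counterpart, both with gradients. The closest works are Anonymous (2027), whose model we adopt, and Patel et al. (2023), who treat scalar two-point feedback under intermittent communication. Their bounds for Lipschitz losses decay no faster than $T^{-1/2}$.

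Two types of communication lower bound are relevant. Online bounds, such as that of Wan et al. (2024), draw fresh losses over time and evaluate an individual learner's model. Here the objectives can be inspected in advance, and the average model responds to every client without communication. For one static nonsmooth objective, the optimal error after $R$ communications is of order $1/R$ in high dimension, given enough local computation (Arjevani & Shamir, 2015; Scaman et al., 2018). Theorem 2 obtains the larger order $1/\sqrt R$, up to a logarithm, from static objectives when $d,P\ge R$. Its information argument is the one used for the index problem in communication complexity (Kremer et al., 1999).

### 2.2 Exact-Value Optimization and Predictable Losses

One fixed convex Lipschitz function can be minimized with $\widetilde{\mathcal O}(d\min\{d,\varepsilon^{-2}\})$ exact values (Protasov, 1996; Shamir, 2017). Kerger (2026) proved a matching deterministic lower bound at high accuracy. Zhang et al. (2026) proved the randomized bound, which we use. Our finite-difference estimator follows the random perturbation idea of Lee et al. (2018).

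Optimistic methods exploit predictable gradients (Chiang et al., 2012; Rakhlin & Sridharan, 2013), including under two-point feedback (Chiang et al., 2013). Their gradient-variation bounds assume smoothness. They also measure the variation of the scalar loss, which changing preferences can make linear in $T$. Bhaskara et al. (2023) obtain horizon-independent regret for linear losses by probing the current loss before playing.

We use continuous exponential weights (as in Hazan et al., 2007), the be-the-leader argument (Kalai & Vempala, 2005), and the geometry behind center-of-gravity methods (Bertsimas & Vempala, 2004). Differences of subgradients also drive Shor's $r$-algorithm (Shor, 1985).

## 3 Problem Setting

There are $M$ clients, $P$ objectives and $T=KR$ rounds, and $\mathcal X=\{x\in\mathbb R^d:\|x\|\le B\}$ is a Euclidean ball. In round $t$, all clients receive a preference $\lambda_t$ in the simplex $\Delta_P$. Client $m$ then plays $x_t^m\in\mathcal X$ and evaluates $\mathbf F_t^m=(f_{t,1}^m,\dots,f_{t,P}^m)$ exactly at up to two points.

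The clients share a random seed and may exchange all observations after every $K$th round. Our algorithm queries only at $x_t^m\pm\delta u$ with $\|u\|=1$, as Fed-MOZOO does. Our lower bounds allow arbitrary query points.

**Assumption 1.** *Each $f_{t,v}^m$ is convex and $G$-Lipschitz on the $\delta$-neighborhood of $\mathcal X$. The objectives and preferences are fixed before the algorithm's randomness is drawn.*

Write $f_{t,v}=\frac1M\sum_m f_{t,v}^m$, $\mathbf F_t=(f_{t,v})_v$ and $\phi_t=\langle\lambda_t,\mathbf F_t\rangle$. Let $x^\star$ minimize $\sum_t\phi_t$ over $\mathcal X$.

**Definition 1** (Regret). *With $\bar x_t=\frac1M\sum_mx_t^m$, the average global-model regret is*
$$\overline{\mathrm{Reg}}=\frac1T\,\mathbb E\sum_{t=1}^T\big(\phi_t(\bar x_t)-\phi_t(x^\star)\big).$$
*Local-play regret replaces $\phi_t(\bar x_t)$ by $\frac1M\sum_m\langle\lambda_t,\mathbf F_t^m(x_t^m)\rangle$.*

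**Definition 2** (Objective variation). *For an interval $I$ of rounds, let*
$$V(I)=\sum_{t:\ t,t+1\in I}\ \max_v\ \mathrm{Lip}_{\mathcal X}(f_{t+1,v}-f_{t,v}),\qquad V=V([T]).$$

The variation does not involve the preferences. Fixed objectives have $V=0$, and $S$ arbitrary changes give $V\le2GS$.

The algorithm and all proofs are rescaled so that $B=G=1$. The letters $c,C$ denote positive universal constants, and tildes on asymptotic notation hide logarithms of $d$, $M$ and $T$.

Fed-MOZOO has both of the limitations in the next proposition, whatever its parameters.

**Proposition 1** (Two obstacles to a fast rate). *Let $P\ge2$. Each of the following holds on some instance with fixed linear objectives.*

*(a) If the round-$t$ decisions do not use $\lambda_t$, then $\overline{\mathrm{Reg}}\ge BG/\sqrt{2T}$.*

*(b) If round-$t$ queries are used only through $\langle\lambda_t,\mathbf F_t^m\rangle$, then $\overline{\mathrm{Reg}}\ge BG\sqrt{\min\{T,P-1\}/2}\,/\,T$.*

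**Proof.** Give all clients the same objectives, and let $s_1,s_2,\dots$ be independent uniform signs.

For (a), take the objectives $\pm\langle e_1,x\rangle$ and let $\lambda_t$ select the sign $s_t$. Put $k=T$.

For (b), put $k=\min\{T,P-1\}$. Let objective $v\le k$ be $s_v\langle e_1,x\rangle$, and let the others be zero. Select objective $t$ in round $t\le k$, and a zero objective afterwards.

In both cases the algorithm's expected loss is zero. By Khintchine's inequality, the comparator's expected loss is $-\mathbb E|\sum_{t\le k}s_t|\le-\sqrt{k/2}$. ∎

## 4 Fed-Hinge

Set
$$N=K\Big\lceil\frac{4d}K\Big\rceil,\qquad\gamma=\frac dN,\qquad\Lambda=\log(eR),\qquad\sigma=\frac1{\sqrt{d\Lambda}},\qquad\eta=\frac1{1200N\sigma},$$
and take any $0<\delta\le d^{-3/2}T^{-2}$. Then $N\le K+4d$ and $\gamma\le1/4$.

Divide time into $n=\lfloor T/N\rfloor$ epochs $I_0,\dots,I_{n-1}$ of length $N$, followed by fewer than $N$ remaining rounds. Every epoch ends at a synchronization.

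### 4.1 One Estimator for All Preferences

Epoch $j$ measures all objectives near a single *anchor* $z_j\in\mathcal X$. Draw $\zeta_j$ uniformly from $[-r,r]^d$, where $r=1/(T\sqrt d)$, and put
$$\tilde z_j=(1-1/T)z_j+\zeta_j\in\mathcal X.$$
Choose distinct rounds $t_1,\dots,t_d\in I_j$ uniformly at random. In round $t_i$, every client plays $\tilde z_j$ and queries $\tilde z_j\pm\delta e_i$.

At the end of the epoch, the server averages the replies and broadcasts the result. Every client can then compute, for any $\lambda\in\Delta_P$,
$$g_j(\lambda)=\Pi\Big(\sum_{i=1}^d\frac{\langle\lambda,\mathbf F_{t_i}(\tilde z_j+\delta e_i)-\mathbf F_{t_i}(\tilde z_j-\delta e_i)\rangle}{2\delta}\,e_i\Big),\tag{4.1}$$
where $\Pi$ projects onto the unit ball.

Call $g$ an *$\epsilon$-subgradient* of $\phi$ at $z$ if $\phi(u)\ge\phi(z)+\langle g,u-z\rangle-\epsilon$ for all $u\in\mathcal X$.

**Lemma 1** (Reusable subgradients). *Condition on all draws before epoch $j$. Fix a round $\tau$ and an interval $I\supseteq I_j\cup\{\tau\}$. Then $g_j(\lambda_\tau)$ is an $\epsilon$-subgradient of $\phi_\tau$ at $z_j$, for a random $\epsilon\ge0$ with $\mathbb E\epsilon\le5/T+2V(I)$.*

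The proof is in Appendix A.

### 4.2 Updates Within and Between Epochs

The clients maintain a common density on $\mathcal X$. Before each decision, they tilt it using the previous anchor's subgradient under the *current* preference. They then play a random point whose expectation is the new mean, apart from the small perturbation of the anchor.

The old subgradient may be a poor guide. To check it, the clients draw a round $\tau_j\in I_j$ and use that round's proposed point as the next anchor. For $j\ge1$, define
$$a_j=g_j(\lambda_{\tau_j})-g_{j-1}(\lambda_{\tau_j}),\qquad b_j=g_{j+1}(\lambda_{\tau_j})-g_{j-1}(\lambda_{\tau_j}),$$
$$H_j(x)=\gamma\langle a_j,x-z_{j-1}\rangle_++(1-\gamma)\langle b_j,x-z_{j-1}\rangle_+,\tag{4.2}$$
where $s_+=\max\{s,0\}$. The *hinge penalty* $H_j$ is convex and $2$-Lipschitz. It becomes available at the end of epoch $j+1$.

> **Algorithm 1: Fed-Hinge.** Densities are renormalized after each update.
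>
> Initialize $p\propto e^{-\|x\|^2/(2\sigma^2)}$ on $\mathcal X$, $z_0=0$ and $g_{-1}\equiv0$.
>
> For $j=0,\dots,n-1$:
>
> 1. From the shared seed, independently draw $\zeta_j$, the tuple $(t_1,\dots,t_d)$, and a uniform $\tau_j\in I_j$.
> 2. In each round $t\in I_j$, every client does the following.
>    - Receive $\lambda_t$, set $h_t=g_{j-1}(\lambda_t)$, and update $p\leftarrow p\,e^{-\eta\langle h_t,\cdot\rangle}$.
>    - Let $w_t$ be the mean of $p$, and set $y_t=(w_t-\gamma z_j)/(1-\gamma)$.
>    - If $t=t_i$ for some $i$, play $\tilde z_j$ and query $\tilde z_j\pm\delta e_i$. Otherwise play $y_t$.
> 3. Synchronize, form $g_j$, and set $z_{j+1}=y_{\tau_j}$.
> 4. If $j\ge2$, update $p\leftarrow p\,e^{-\eta NH_{j-1}}$.
>
> Play $0$ in the remaining rounds.

All clients play the same point $x_t$, so the two regret notions coincide. Each client uploads $dP$ scalars per epoch. The algorithm does not need to know $V$.

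## 5 Theoretical Analysis

The proof has three steps. First, we show that the error from using an old subgradient comes with a hinge penalty on the comparator. Second, we show that the density moves slowly enough for the expected penalty to cover that error. Third, a potential argument sums the remaining terms. No variance term remains to accumulate over time.

### 5.1 The Error of an Old Subgradient

**Lemma 2** (Hinge inequality). *Let $x,z\in\mathcal X$. Suppose $h$ is an $\epsilon$-subgradient of $\phi$ at $z$, and $h+a$ is an $\epsilon'$-subgradient at $x$. Then, for every $u\in\mathcal X$,*
$$\phi(x)-\phi(u)\le\langle h,x-u\rangle+\langle a,x-z\rangle-\langle a,u-z\rangle_++\epsilon+\epsilon'.$$

**Proof.** The subgradient at $x$ gives
$$\phi(x)-\phi(u)\le\langle h,x-u\rangle+\langle a,x-z\rangle-\langle a,u-z\rangle+\epsilon'.$$
This proves the claim when $\langle a,u-z\rangle\ge0$. Otherwise, add the two inequalities
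$$\phi(x)-\phi(z)\le\langle h+a,x-z\rangle+\epsilon',\qquad\phi(z)-\phi(u)\le\langle h,z-u\rangle+\epsilon.\qquad∎$$

### 5.2 Stability Across Epochs

Call a density on $\mathcal X$ *admissible* if it is proportional to $e^{-\|x\|^2/(2\sigma^2)-W(x)}$ with $W$ convex and Lipschitz. Every density in Algorithm 1 is admissible.

For admissible $p$, let $\mu_p$ and $\Sigma_p$ be its mean and covariance, and write $|x|_p=(x^\top\Sigma_p^{-1}x)^{1/2}$. This norm is dual to $a\mapsto(\mathrm{Var}_p\langle a,X\rangle)^{1/2}$.

We use two standard facts about $X\sim p$.

- **(F1)** If $\ell$ is $L$-Lipschitz, then $\mathrm{Var}\,\ell(X)\le\sigma^2L^2$ (Brascamp & Lieb, 1976).
- **(F2)** For $a\ne0$, the variable $Y=\langle a,X\rangle$ is log-concave. If its standard deviation is $s$, then its density is at most $1/s$ and $\mathbb E(Y-\mathbb EY)^4\le(8s)^4$ (Lovász & Vempala, 2007, Section 5).

**Lemma 3** (The expected hinge covers the error). *Let $p$ be admissible, and suppose $|x-\mu_p|_p\le1/12$ and $|z-\mu_p|_p\le1/12$. Then $x\in\mathcal X$, and for every $a$,*
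$$\langle a,x-z\rangle\le\mathbb E_p\langle a,X-z\rangle_+.$$

**Proof.** Let $a\ne0$, and let $s$ be the standard deviation of $\langle a,X\rangle$. By (F2),
$$\mathbb E|\langle a,X-z\rangle|\ge\int_0^{s/2}(1-2y/s)\,dy=s/4.$$
Since $y_+=(|y|+y)/2$, it follows that
$$\mathbb E\langle a,X-z\rangle_+-\langle a,x-z\rangle\ge\frac s8-\langle a,x-\mu_p\rangle-\frac12\langle a,\mu_p-z\rangle\ge\frac s8-\frac s{12}-\frac s{24}=0.$$
Taking $z=\mu_p$ gives $\langle a,x-\mu_p\rangle\le\max_{u\in\mathcal X}\langle a,u-\mu_p\rangle$ for every $a$. Hence $x\in\mathcal X$. ∎

Put $\theta=3\eta N\sigma=1/400$.

**Lemma 4** (Small tilts). *Let $p$ be admissible, and let $p'\propto pe^{-\ell}$ with $\ell$ convex and $3\eta N$-Lipschitz. Then $|\mu_{p'}-\mu_p|_p\le1.1\,\theta$, and for every $x$,*
$$|x-\mu_{p'}|_{p'}\le1.1\big(|x-\mu_p|_p+\theta\big).\tag{5.1}$$

**Proof.** The densities $p_s\propto pe^{-s\ell}$, for $0\le s\le1$, are admissible. By (F1), $\mathrm{Var}_{p_s}\ell\le\theta^2$.

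Fix $a\ne0$. Let $m(s)$ and $v(s)$ be the mean and variance of $Y=\langle a,X\rangle$ under $p_s$. Differentiating under the integral, then applying Cauchy–Schwarz and (F2), gives
$$|m'|=|\mathrm{Cov}(Y,\ell)|\le\theta\sqrt v,\qquad|v'|=|\mathrm{Cov}((Y-m)^2,\ell)|\le64\theta v.$$
Thus any two values of $\sqrt v$ differ by a factor of at most $e^{32\theta}\le1.1$. Consequently,
$$|m(1)-m(0)|\le1.1\,\theta\min\{\sqrt{v(0)},\sqrt{v(1)}\}.$$
By duality, $|\cdot|_{p'}\le1.1|\cdot|_p$, and $\mu_{p'}-\mu_p$ has length at most $1.1\,\theta$ in both norms. The triangle inequality gives (5.1). ∎

Let $q_j$ be the density at the start of epoch $j$, and let $q_n$ be the final density. Write $\mu_j$ for the mean of $q_j$.

**Lemma 5** (Anchors stay central). *On every run, all anchors and decisions lie in $\mathcal X$. For $1\le j\le n-2$,*
$$D_j:=\gamma\langle a_j,z_j-z_{j-1}\rangle+(1-\gamma)\langle b_j,z_{j+1}-z_{j-1}\rangle\le\mathbb E_{q_{j+2}}H_j.$$

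**Proof.** The total tilt during an epoch, or during any initial part of it, is convex and $3\eta N$-Lipschitz. So Lemma 4 applies to it.

We prove $|z_j-\mu_j|_{q_j}\le5\theta$ by induction, starting from $z_0=\mu_0=0$. For $t\in I_j$, Lemma 4 and $\gamma\le1/4$ give
$$|y_t-\mu_j|_{q_j}\le\tfrac43|w_t-\mu_j|_{q_j}+\tfrac13|z_j-\mu_j|_{q_j}\le3.2\,\theta.$$
By (5.1), $|z_{j+1}-\mu_{j+1}|_{q_{j+1}}\le1.1(4.2\,\theta)\le5\theta$. Lemma 3 places $z_j$ and $y_t$ in $\mathcal X$ at each stage.

At most three further applications of (5.1) give
$$|z_i-\mu_{j+2}|_{q_{j+2}}\le11\theta\le1/12\qquad\text{for }i\in\{j-1,j,j+1\}.$$
Now apply Lemma 3 to each of the two terms of $D_j$. ∎

### 5.3 From the Potential to Regret

**Lemma 6** (Potential bound). *On every run and for every $u\in\mathcal X$,*
$$\sum_{t\le nN}\langle h_t,w_t-u\rangle+N\sum_{j=1}^{n-2}\big(\mathbb E_{q_{j+2}}H_j-H_j(u)\big)\le1800N\sqrt{d\Lambda}+6K.$$

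**Proof.** List the functions $\langle h_t,\cdot\rangle$ and $NH_j$ as $\ell_1,\ell_2,\dots$, in the order in which they are applied. Let $p_i$ be the density after applying $\ell_i$, and put $L=\sum_i\ell_i$. The left side of the claim is $\sum_i\mathbb E_{p_i}\ell_i-L(u)$.

By Jensen's inequality,
$$\eta\,\mathbb E_{p_i}\ell_i\le\log\mathbb E_{p_i}e^{\eta\ell_i}=-\log\mathbb E_{p_{i-1}}e^{-\eta\ell_i}.$$
The right sides telescope to $-\log\mathbb E_{q_0}e^{-\eta L}$.

The set $(1-1/R)u+\mathcal X/R$ lies in $\mathcal X$ and has $q_0$-mass at least $R^{-d}e^{-1/(2\sigma^2)}$. Since $L$ is $3T$-Lipschitz, $L\le L(u)+6K$ on this set. Therefore
$$\sum_i\mathbb E_{p_i}\ell_i-L(u)\le\frac1\eta\Big(d\log R+\frac1{2\sigma^2}\Big)+6K\le1800N\sqrt{d\Lambda}+6K.\qquad∎$$

**Theorem 1** (Regret under arbitrary preference changes). *Under Assumption 1, with exact feedback and preferences announced before each decision, Fed-Hinge satisfies*
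$$\overline{\mathrm{Reg}}\le\frac{B(K+4d)}T\Big(2000\,G\sqrt{d\log(eR)}+12V\Big)$$
*for all $M$ and $P$. Its local-play regret is the same.*

**Proof.** Fix $1\le j\le n-2$. For $t\in I_j$, put
$$\Delta_t=\gamma\phi_t(z_j)+(1-\gamma)\phi_t(y_t)-\phi_t(x^\star)-\langle h_t,w_t-x^\star\rangle.$$
Because the instance is oblivious, $z_j,h_t,w_t,y_t$ depend only on draws from earlier epochs. Each round is a measurement round with probability $\gamma$, and $\|\tilde z_j-z_j\|\le2/T$. Hence
$$\mathbb E[\phi_t(x_t)-\phi_t(x^\star)]\le\mathbb E[\langle h_t,w_t-x^\star\rangle+\Delta_t]+2/T.\tag{5.2}$$
Since $\tau_j$ is uniform and independent of earlier epochs, $\mathbb E\sum_{t\in I_j}\Delta_t=N\,\mathbb E\Delta_{\tau_j}$.

At $\tau=\tau_j$ we have $y_\tau=z_{j+1}$ and $w_\tau=\gamma z_j+(1-\gamma)z_{j+1}$. The vectors $h_\tau$, $h_\tau+a_j$ and $h_\tau+b_j$ equal $g_i(\lambda_\tau)$ for $i=j-1,j,j+1$, respectively.

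Lemma 1 applies to all three. Indeed, $\tau_j$ is independent of the measurements in epochs $j-1$ and $j$, and it is drawn before epoch $j+1$. Each expected error is therefore at most $5/T+2V_j$, where $V_j=V(I_{j-1}\cup I_j\cup I_{j+1})$.

Apply Lemma 2 with $z=z_{j-1}$, once at $x=z_j$ and once at $x=z_{j+1}$. Average the two inequalities with weights $\gamma$ and $1-\gamma$ to obtain
$$\mathbb E\Delta_{\tau_j}\le\mathbb E[D_j-H_j(x^\star)]+10/T+4V_j.\tag{5.3}$$

Sum (5.2) over epochs $1,\dots,n-2$, and use (5.3), Lemma 5 and Lemma 6. We have $\sum_jV_j\le3V$. The linear terms of epoch $0$ vanish, and omitting those of epoch $n-1$ from Lemma 6 costs at most $2N$. At most $3N$ rounds lie outside the summed epochs, and each contributes at most $2$. Thus
$$T\,\overline{\mathrm{Reg}}\le1800N\sqrt{d\Lambda}+6K+8N+12+12NV\le2000N\sqrt{d\Lambda}+12NV.\qquad∎$$

For short horizons, Fed-MOZOO itself suffices, because its factor $d^{1/4}$ can be removed.

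**Proposition 2** (Retuning Fed-MOZOO). *Under Assumption 1, Fed-MOZOO with stepsize $B/(2G\sqrt{T(K+d)})$ has $\overline{\mathrm{Reg}}\le2BG\sqrt{(K+d)/T}+2G\delta$.*

This is a routine separation of mean and variance in the client drift, given in Appendix B. The rate is also attainable by mini-batching (Dekel et al., 2012).

## 6 Lower Bounds

Theorem 1 leaves two questions. **(Q1)** Is its communication term necessary when the objectives can be inspected long before they are used? **(Q2)** Is its term $d^{3/2}/T$ necessary when the clients synchronize in every round?

### 6.1 Communication

**Theorem 2** (Communication cost of changing preferences). *Let $M\ge2$ and $s=\lceil16\log(64MT)\rceil$. For every algorithm in the model of Section 3, there are time-independent, convex, $G$-Lipschitz local objectives and an oblivious preference sequence such that*
$$\overline{\mathrm{Reg}}\ge\frac{BG\sqrt{\min\{R,d,P\}}}{170\,s\,R}.$$

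The construction stores many small coordination problems in only $2s$ objectives. A preference selects one problem, and there are too many to inspect beforehand. The selected problem requires the average model to represent a product of two signs held by different clients.

**Proof.** Split the clients into groups $\mathcal A$ and $\mathcal B$, each containing at least a third of them. We construct a random instance and bound its expected regret, so some realization satisfies the bound. Put
$$k=\min\Big\{R,\Big\lfloor\frac{\min\{d,P\}}{2s}\Big\rfloor\Big\}.$$
Assume first that $k\ge1$, and set $\rho=1/\sqrt{2sk}$.

**Step 1: the objectives.** For a fixed $\omega\in\{\pm1\}^s$, Hoeffding's inequality shows that at most an $e^{-s/8}$ fraction of sign vectors $\omega'$ satisfy $\langle\omega,\omega'\rangle>s/2$. Greedy selection therefore gives a set $\mathcal C\subset\{\pm1\}^s$ with
$$|\mathcal C|\ge e^{s/8}\ge(64MT)^2,\qquad\langle\omega,\omega'\rangle\le s/2\quad\text{for distinct }\omega,\omega'\in\mathcal C.$$

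For each $r\in[k]$, reserve separate coordinates $(\xi,\chi_1,\chi_2)\in\mathbb R^s\times\mathbb R^2$. Draw independent uniformly random tables $\alpha_r,\beta_r:\mathcal C\to\{\pm1\}$, and define
$$\Gamma_r^{\mathcal A}=\max_{\omega\in\mathcal C}\Big\{|\chi_2-\alpha_r(\omega)\chi_1|+\tfrac4s\langle\omega,\xi\rangle\Big\},$$
$$\Gamma_r^{\mathcal B}=\max_{\omega\in\mathcal C}\Big\{|\chi_1-\beta_r(\omega)\rho|+\tfrac4s\langle\omega,\xi\rangle\Big\}.$$
Index the objectives by $(r,i,b)\in[k]\times[s]\times\{\pm1\}$. For a client in group $\mathcal S$, objective $(r,i,b)$ is
$$\tfrac1{10}\big(\Gamma_r^{\mathcal S}-4b\,\xi_i\big).$$
It is convex, with Lipschitz constant at most $(\sqrt2+4+4)/10<1$. The construction uses $2sk\le P$ objectives and $(s+2)k\le d$ coordinates. Any remaining objectives are zero.

**Step 2: preferences and comparator.** Draw independent uniform $\omega_1,\dots,\omega_k\in\mathcal C$. In the $r$th block of $K$ rounds, let the preference be uniform on $\{(r,i,\omega_{r,i}):i\in[s]\}$. After block $k$, keep it unchanged.

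Write $\alpha=\alpha_r(\omega_r)$ and $\beta=\beta_r(\omega_r)$. In block $r$, the scalarized loss of group $\mathcal S$ is $\frac1{10}(\Gamma_r^{\mathcal S}-\frac4s\langle\omega_r,\xi\rangle)$. Keeping only the term $\omega=\omega_r$ in each maximum gives
$$\phi_t\ge\frac{|\chi_2-\alpha\chi_1|+|\chi_1-\beta\rho|}{30}\ge\frac{|\chi_2-\alpha\beta\rho|}{30}.\tag{6.1}$$

At $(\xi,\chi_1,\chi_2)=\rho(\omega_r,\beta,\alpha\beta)$, the term $\omega_r$ in each maximum equals $4\rho$. Every other term is at most $2\rho+2\rho$. Both scalarized losses therefore vanish there.

Making this choice for every $r$ gives a point of squared norm $k(s+2)\rho^2\le1$. So every $\phi_t$ is nonnegative, and the comparator has total loss zero.

**Step 3: information before block $r$.** Fix $r\le k$. Condition on the algorithm's randomness and on $(\alpha_{r'},\beta_{r'},\omega_{r'})$ for all $r'\ne r$.

Give each query before block $r$ a *label*. The label consists of the first maximizing $\omega$ in the querying client's $\Gamma_r^{\mathcal S}$, together with that client's table entry at $\omega$. A query and its label determine the entire vector reply.

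Let $Z$ be the sequence of labels. By induction over the queries, $Z$ determines all queries and observations before block $r$. Also, $\omega_r$ is independent of $(Z,\alpha_r,\beta_r)$.

Fixing a value of $Z$ fixes the queries. That value occurs exactly when $\alpha_r$ produces the recorded labels at the queries of $\mathcal A$, and $\beta_r$ does so at the queries of $\mathcal B$. This is a product event. Hence **the two tables remain independent given $(Z,\omega_r)$**.

The pairs $(\alpha_r(\omega),\beta_r(\omega))$ are initially independent across $\omega$, and $Z$ takes at most $(2|\mathcal C|)^{2MT}$ values. Their mutual informations with $Z$ therefore satisfy
$$\sum_{\omega\in\mathcal C}I\big(\alpha_r(\omega),\beta_r(\omega);Z\big)\le2MT\log(2|\mathcal C|).$$
Let $p_{ab}=\Pr(\alpha=a,\beta=b\mid Z,\omega_r)$. By Pinsker's and Jensen's inequalities, the expected total variation distance between $(p_{ab})$ and the uniform law is at most
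$$\sqrt{MT\log(2|\mathcal C|)/|\mathcal C|}\le1/8.$$
Here we used $\log(2x)\le\sqrt x$ for $x\ge8$. Consequently,
$$\mathbb E\min_{a,b}p_{ab}\ge\tfrac14-\tfrac18=\tfrac18.\tag{6.2}$$

**Step 4: an average cannot multiply.** Fix a round in block $r$, and condition also on $(Z,\omega_r)$. No communication occurs inside the block. The $\chi_2$-coordinate of $\bar x_t$ is therefore $X+Y$, where $X$ depends only on the table $\alpha_r$ and $Y$ only on the table $\beta_r$.

Suppose all $p_{ab}$ are positive, and put $X_a=\mathbb E[X\mid\alpha=a]$ and $Y_b=\mathbb E[Y\mid\beta=b]$. Conditional independence and Jensen's inequality give
$$\begin{aligned}
\mathbb E|X+Y-\alpha\beta\rho|&\ge\min_{a,b}p_{ab}\sum_{a,b}|X_a+Y_b-ab\rho|\\
&\ge\min_{a,b}p_{ab}\,\Big|\sum_{a,b}ab\,(X_a+Y_b-ab\rho)\Big|=4\rho\min_{a,b}p_{ab}.
\end{aligned}$$
The resulting bound is trivial if some $p_{ab}$ is zero.

By (6.1) and (6.2), each round of the first $k$ blocks has expected regret at least $\rho/60$. Since $k\ge\min\{R,d,P\}/(4s)$,
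$$\overline{\mathrm{Reg}}\ge\frac{k\rho}{60R}=\frac1{60R}\sqrt{\frac k{2s}}\ge\frac{\sqrt{\min\{R,d,P\}}}{170\,sR}.$$

**Step 5: the case $k=0$.** Now $\min\{d,P\}<2s$, so it suffices to prove the bound $2/(9R)$. Let every objective of $\mathcal A$ be $b\langle e_1,x\rangle$ for one uniform sign $b$. Let every objective of $\mathcal B$ be zero.

Put $\kappa=|\mathcal A|/M$. The minimum loss is $-\kappa$. During the first block, the decisions of $\mathcal B$ are independent of $b$, so the expected loss is at least $-\kappa^2$. Each of these $K$ rounds has expected regret at least $\kappa(1-\kappa)\ge2/9$. Later rounds have nonnegative regret. ∎

A query and its label also determine a subgradient of every objective. The proof therefore applies even when the oracle returns these subgradients with the values.

### 6.2 Queries and the Minimax Rate

For Q2 we use the following result of Zhang et al. (2026). There are universal constants $c_1>0$, $\varepsilon_0\in(0,1)$ and $d_0$ with this property. For $d\ge d_0$ and $0<\varepsilon\le\varepsilon_0$, every randomized algorithm using fewer than $c_1d\min\{d,\varepsilon^{-2}\}/\log d$ exact values has optimization error above $\varepsilon$, with probability at least $1/2$, on some $2$-Lipschitz convex function over the unit ball.

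Their hard functions are maxima of linear forms. By homogeneity, queries outside the ball do not help.

**Proposition 3** (Query cost). *Let $d\ge d_0$ and $A=c_1d/(2M\log d)$. For every algorithm there are fixed objectives on which*
$$\overline{\mathrm{Reg}}\ge\frac{\varepsilon_0BG}4\min\Big\{1,\sqrt{\frac AT},\frac{A\sqrt d}T\Big\}.$$

**Proof.** Put
$$\nu=\min\{1,\max\{\sqrt{A/T},d^{-1/2}\}\},\qquad\varepsilon=\varepsilon_0\nu,\qquad t_0=\min\{T,\lceil A\nu^{-2}\rceil\}.$$
Given $f$, run the algorithm with every local objective equal to $f/2$. Output the average of $\bar x_1,\dots,\bar x_{t_0}$.

This uses at most $2M(t_0-1)<c_1d\min\{d,\varepsilon^{-2}\}/\log d$ values. Hence, for some $f$, the output has expected error at least $\varepsilon/2$. Every round has nonnegative regret, so convexity gives
$$\overline{\mathrm{Reg}}\ge\frac{t_0\varepsilon}{4T}\ge\frac{\varepsilon_0}4\min\Big\{\nu,\frac A{T\nu}\Big\}.$$
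Substituting the three possible values of $\nu$ proves the claim. ∎

**Corollary 1** (Minimax regret for stable objectives). *Let $M\ge2$. Let $\mathcal R^\star$ be the minimax global-model regret over instances satisfying Assumption 1 and $V\le G\sqrt d$, and put*
$$U=BG\min\Big\{1,\sqrt{\frac{K+d}T},\frac{(K+d)\sqrt d}T\Big\}.$$
*Then $\mathcal R^\star\le CU\sqrt{\log(eR)}$. Moreover:*

*(a) If $K\ge d$ and $P\ge\min\{R,d\}$, then $\mathcal R^\star\ge cU/\log(MT)$.*

*(b) If $K\le d$, then $\mathcal R^\star\ge cU/(M\log(dMT))$ for every $P$.*

*Both lower bounds already hold for fixed objectives.*

**Proof.** For the upper bound, take the best of Theorem 1, Proposition 2 with $\delta\le B/T$, and the trivial bound $2BG$.

In case (a), $U\le2BG\sqrt{\min\{R,d\}}/R$, so Theorem 2 applies.

In case (b), $U\le2BG\min\{1,\sqrt{d/T},d^{3/2}/T\}$. Use Proposition 3 if $d\ge d_0$. If $d<d_0$, then $U\le CBG/T$, and Theorem 2 suffices. ∎

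**Interpretation.** For fixed $K$ and $d$ and bounded $V$, Fed-Hinge has cumulative regret $\mathcal O(\sqrt{\log T})$. The worst case for Fed-MOZOO remains $\Omega(\sqrt T)$. In regime (a), average regret $\varepsilon BG$ takes $\widetilde\Theta(\min\{\varepsilon^{-2},\sqrt d/\varepsilon\})$ synchronizations. The guarantee of Anonymous (2027) asks for order $\sqrt d/\varepsilon^2$.

**Scope of the results.** As in that paper, the comparator is a single point. We do not claim to track the minimizer of each preference. Fed-Hinge sends $P$ times as many scalars per message as Fed-MOZOO, and we make no claim about its running time. The bounds need not match when $K>d$ and $P<\min\{R,d\}$, when $K<d$ and $M$ is large, or when $V\gg G\sqrt d$.

## 7 Conclusion

With stable objectives, exact vector-valued queries and announced preferences allow cumulative regret $\widetilde{\mathcal O}(BG(K+d)\sqrt d)$, however often the preferences change. Those changes still force communication, because a preference can select a coordination problem that the clients have not yet inspected. In the regimes of Corollary 1, the transition from square-root regret occurs at $T\approx d(K+d)$. Open questions include the communication cost with few objectives, the benefit of many clients when $K<d$, and the best dependence on larger objective variation.

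## References

Anonymous. Fed-MOZOO: Federated multi-objective online zeroth-order optimization with intermittent communication. Submission to ICLR, 2027.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

D. Bertsimas and S. Vempala. Solving convex programs by random walks. Journal of the ACM, 2004.

A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala. Online learning and bandits with queried hints. ITCS, 2023.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. Journal of Functional Analysis, 1976.

C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, and S. Zhu. Online optimization with gradual variations. COLT, 2012.

C.-K. Chiang, C.-J. Lee, and C.-J. Lu. Beating bandits in gradually evolving worlds. COLT, 2013.

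O. Dekel, R. Gilad-Bachrach, O. Shamir, and L. Xiao. Optimal distributed online prediction using mini-batches. JMLR, 2012.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.

J. Jiang, W. Zhang, S. Zhou, L. Gu, X. Zeng, and W. Zhu. Multi-objective online learning. ICLR, 2023.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. Journal of Computer and System Sciences, 2005.

P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. Computational Complexity, 1999.

Y. T. Lee, A. Sidford, and S. Vempala. Efficient convex optimization with membership oracles. COLT, 2018.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.

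K. K. Patel, L. Wang, A. Saha, and N. Srebro. Federated online and bandit convex optimization. ICML, 2023.

V. Yu. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. Mathematical Notes, 1996.

A. Rakhlin and K. Sridharan. Online learning with predictable sequences. COLT, 2013.

K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. NeurIPS, 2018.

O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. JMLR, 2017.

N. Z. Shor. Minimization Methods for Non-Differentiable Functions. Springer, 1985.

Y. Wan, T. Wei, M. Song, and L. Zhang. Nearly optimal regret for decentralized online convex optimization. COLT, 2024.

H. Yang, Z. Liu, J. Liu, C. Dong, and M. Momma. Federated multi-objective learning. NeurIPS, 2023.

H. Zhang, C. Zhang, Z. Qi, and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

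## Appendix A: Proof of Lemma 1

Condition also on $t_1,\dots,t_d$, and write $\psi_t=\langle\lambda_\tau,\mathbf F_t\rangle$, so that $\psi_\tau=\phi_\tau$. Almost surely, $\tilde z_j$ is an interior point of $\mathcal X$ at which every $\psi_t$ is differentiable. Let $\hat g$ be the vector in (4.1) before projection. Define $g^\circ$ by $g^\circ_i=\partial_i\psi_{t_i}(\tilde z_j)$.

Fix all coordinates of $\zeta_j$ except the $i$th. View $\psi_{t_i}(\tilde z_j)$ as a convex function $\varphi(s)$ of that coordinate, and put
$$b(s)=\frac{\varphi(s)-\varphi(s-\delta)}\delta\in[-1,1].$$
The derivative $g^\circ_i$ lies in $[b(s),b(s+\delta)]$, and $\hat g_i$ is the midpoint of this interval. Therefore
$$\mathbb E|\hat g_i-g_i^\circ|\le\frac1{4r}\int_{-r}^r\big(b(s+\delta)-b(s)\big)\,ds=\frac1{4r}\Big(\int_r^{r+\delta}b-\int_{-r}^{-r+\delta}b\Big)\le\frac\delta{2r}.$$
Summing over coordinates gives $\mathbb E\|\hat g-g^\circ\|\le d\delta/(2r)\le1/(2T)$.

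Telescoping each coordinate between rounds $\tau$ and $t_i$ gives
$$g^\circ-\nabla\phi_\tau(\tilde z_j)=\sum_{t:\ t,t+1\in I}S_t\,\nabla(\psi_{t+1}-\psi_t)(\tilde z_j),$$
where each $S_t$ is diagonal with entries in $\{0,\pm1\}$. This vector has norm at most $V(I)$.

Projection onto the unit ball cannot increase the distance to $\nabla\phi_\tau(\tilde z_j)$. So the error $E=\|g_j(\lambda_\tau)-\nabla\phi_\tau(\tilde z_j)\|$ has expectation at most $1/(2T)+V(I)$.

Finally, $\|\tilde z_j-z_j\|\le2/T$. Hence, for every $u\in\mathcal X$,
$$\phi_\tau(u)\ge\phi_\tau(\tilde z_j)+\langle\nabla\phi_\tau(\tilde z_j),u-\tilde z_j\rangle\ge\phi_\tau(z_j)+\langle g_j(\lambda_\tau),u-z_j\rangle-\frac4T-2E.$$
Take $\epsilon=4/T+2E$. ∎

## Appendix B: Proof of Proposition 2

In this appendix, $\eta$ is Fed-MOZOO's stepsize. That method updates $x_{t+1}^m=\Pi_{\mathcal X}(x_t^m-\eta g_t^m)$ and averages the models every $K$ rounds.

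Its two-point estimator has conditional mean of norm at most $1$ and conditional second moment at most $2d$. Its local-play regret is at most $1/(2\eta T)+\eta d+2\delta$ (Anonymous, 2027, Lemma 1 and Theorem 1).

Let $u_q$ be a client's root-mean-square distance from the last synchronized point after $q$ local steps. Since projection is nonexpansive,
$$u_{q+1}^2\le u_q^2+2\eta u_q+2d\eta^2\le(u_q+\eta)^2+2d\eta^2.$$
By induction from $u_0=0$, we get $u_q\le\eta(q+\sqrt{2dq})$.

The average model minimizes the mean squared distance to the local models. Hence
$$\frac1M\sum_m\mathbb E\|x_t^m-\bar x_t\|\le\eta\big(K+\sqrt{2dK}\big).$$
By Lipschitz continuity,
$$\overline{\mathrm{Reg}}\le\frac1{2\eta T}+\eta\big(d+K+\sqrt{2dK}\big)+2\delta\le\frac1{2\eta T}+2\eta(K+d)+2\delta.$$
Substituting the stated stepsize completes the proof. ∎
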